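# A Short Proof of the Limited-Capacity Minimax Theorem, or: One Potential and One Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Games between neural networks are nonconcave-nonconvex in the weights and need not have an equilibrium. Gidel, Balduzzi, Czarnecki, Garnelo and Bachrach showed that a single pair of networks with $p$ parameters can still be an $\epsilon$-equilibrium against all networks with roughly $\epsilon\sqrt p$ parameters. We give a short, self-contained proof that uses no minimax theorem, compactness argument or concentration inequality. One potential function selects a short list of small networks for both players at once. The positive homogeneity of the ReLU then merges a list of generators into a single generator. The same proof covers concave-convex payoffs, needs no boundary condition on the generators, and extends to latent variables of any dimension.

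## 1 INTRODUCTION

Adversarial generative models and self-play agents are trained by letting two neural networks compete. Classical game theory supplies optimal *mixtures* of strategies, whereas training returns one network per player.

Gidel et al. (2021), cited below as [G], connect the two through a limited-capacity minimax theorem: some pair of large networks cannot be exploited by small ones. Their proof has three stages.

1. It obtains an exact equilibrium from the theorem of Sion (1958), applied to closed convex hulls in infinite-dimensional spaces of models.
2. It sparsifies this equilibrium by sampling, Hoeffding's inequality and a union bound over a covering.
3. It assembles the sampled networks into one, correcting for the boundary values of each generator.

The exact equilibrium does not appear in the conclusion. This suggests a question: *can the two networks be built directly?*

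Our contribution is a direct proof of the theorem (Theorem 1). One short induction on a grid replaces the first two stages. It needs only the AM-GM inequality and $\cosh t\le e^{t^2/2}$. In the third stage, we turn a generator off by feeding it zero, so no correction is needed at any depth or output dimension. The appendix contains complete proofs, which rely on no cited result.

## 2 RELATED WORK

**Equilibria of neural networks.** The plan of finding a short mixture and folding it into one network is due to Arora et al. (2017) for GANs, and to [G] for bilinear games. We keep this plan. We also keep from [G] the side-by-side averaging of functions and the idea of giving each generator its own piece of the latent interval. Both papers suppress inactive generators at the *output*, through a selector or through correction terms. This requires assumptions on the output layer or on the boundary values. Our switch acts on the *input*.

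**Sparse strategies.** Althöfer (1994) and Lipton and Young (1994) obtained near-optimal strategies of logarithmic support from an exact equilibrium. Discretizing first and quoting them would shorten [G], but the proof would still rest on a minimax theorem followed by a sparsification. Young (1995) and Freund and Schapire (1999) avoid the exact equilibrium by using multiplicative weights, and Grnarova et al. (2017) apply online learning to GANs. The usual no-regret argument needs a regret bound and a conversion to equilibrium. It gives a short list only to the player who best-responds, so a second run or a sampling step is also needed.

**Randomized fictitious play.** The process and the potential in Proposition 1 are not new. They come from Grigoriadis and Khachiyan (1995). The product form appears in Koufogiannakis and Young (2014), Elbassioni et al. (2013), and van Apeldoorn and Gilyén (2019, Lemma 1), the last being closest to ours. Those analyses bound the exponentials to first order and cancel the linear terms. We use one application of AM-GM instead, which is also sharp enough to recover the constant in [G].

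**Homogeneous networks.** Turning biases into weights on an extra input is a standard device; see, for example, Froese et al. (2025). We have not seen it used to realize mixtures of generators.

## 3 MOTIVATION: PLAYING AGAINST SMALL NETWORKS

A network with $\ell$ layers and non-linearity $\sigma$ is a map

$$g(x)=b_\ell+W_\ell\,\sigma\big(b_{\ell-1}+W_{\ell-1}\cdots\sigma(b_1+W_1x)\big). \tag{1}$$

Its architecture specifies the widths and which entries are parameters. The other entries are zero. Thus $K$ networks with $n$ parameters, placed side by side, have $Kn$ parameters, as in [G].

For each player, fix a *small* architecture with at most $n$ parameters. We require at least two parameters per layer, as in any fully connected network, so $\ell\le n/2$. Let $\Omega,\Theta\subseteq[-R,R]^n$ be arbitrary nonempty sets of parameter vectors for these architectures, padded with unused coordinates if necessary.

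The first player maximizes a payoff $\varphi$ and the second minimizes it. We seek larger networks $w^*,\theta^*$ for which

$$\operatorname{gap}(w^*,\theta^*):=\sup_{w\in\Omega}\varphi(w,\theta^*)-\inf_{\theta\in\Theta}\varphi(w^*,\theta)$$

is small. This quantity does not involve a value of the game, and we will never need one.

## 4 AN ASSUMPTION ON THE PAYOFF

Each network represents a *model*, and each player is of one of two types.

- A **function player** has a convex set of functions as its model space. The model of a network is the function it computes. The non-linearity is arbitrary.
- A **distribution player** has as its model space the probability distributions on a closed convex set $\mathcal X\subseteq\mathbb R^d$ containing $0$, such as $[0,1]^d$ or $\mathbb R^d$. Its networks are *generators*: ReLU networks $g$ with $g([0,1])\subseteq\mathcal X$. The model is the law of $g(Z)$, with $Z$ uniform on $[0,1]$.

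We write $f_w$ and $q_\theta$ for the models of the two players, whatever their types.

**Assumption 1.** *The payoff has the form $\varphi(w,\theta)=\tilde\varphi(f_w,q_\theta)$, where:*

1. *$\tilde\varphi$ is concave in its first argument and convex in its second.*
2. *On $\Omega\times\Theta$, the payoff $\varphi$ takes values in an interval of length $D$ and is $L$-Lipschitz in each argument for the Euclidean norm.*
3. *In each argument that is a distribution, $\tilde\varphi$ is $\tilde L$-Lipschitz for $d_{TV}(q,q')=\sup_S|q(S)-q'(S)|$.*

The first condition holds for the bilinear payoffs of [G], including the Wasserstein GAN and latent Blotto. It also holds for the logarithmic payoff of the original GAN, which is not bilinear.

## 5 THE MINIMAX THEOREM

**Theorem 1 (informal).** *Under Assumption 1, some pair of networks with $p$ parameters has gap at most $\epsilon+2\tilde L/R$ against networks with about $\epsilon\sqrt p$ parameters.*

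The argument has two steps: (i) in §5.1 we choose a short list for each player, and (ii) in §5.2 we turn each list into one network. The precise statement is in §5.3.

### 5.1 Two Short Lists from One Potential

**Proposition 1.** *Let $A,B$ be nonempty sets with at most $N$ elements each, where $N\ge2$. Let $\varphi:A\times B\to\mathbb R$ take values in an interval of length $D$. For every integer $K\ge1$ there are $w_1,\dots,w_K\in A$ and $\theta_1,\dots,\theta_K\in B$ such that*

$$\frac1K\sum_{k=1}^K\big[\varphi(w,\theta_k)-\varphi(w_k,\theta)\big]\le D\sqrt{\frac{2\ln N}{K}}\qquad\text{for all }(w,\theta)\in A\times B .$$

The lists grow one pair at a time. Each step multiplies the potential, on average, by $\mathbb E e^{X}\,\mathbb E e^{-X}$ for a small random variable $X$. This factor is close to $1$ whatever the mean of $X$ is, which is why the value of the game plays no role.

### 5.2 One Network from One List

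**Proposition 2.** *Take $K$ networks of one player's small architecture, with parameters in $[-R,R]$, and let $m=\tfrac32n+14$. There is a network with at most $Km$ parameters, all in $[-R,R]$, with the following property.*

- *For a function player, it computes the average of the $K$ functions.*
- *For a distribution player, it is a generator whose law is within $1/R$, in total variation, of the uniform mixture of the $K$ laws.*

To build the generator, multiply every bias of a small generator $g$ by a new input $s$. The resulting network outputs $g(t)$ on input $(t,1)$ and $0$ on input $(0,0)$. It then suffices to add the $K$ networks and switch on one at a time.

### 5.3 The Theorem for Games Played with Neural Nets

**Theorem 1.** *Suppose that Assumption 1 holds, and let $c\in\{0,1,2\}$ be the number of distribution players. Let $0<\epsilon\le D$, let $\Lambda:=\ln(4LR\sqrt p/\epsilon)\ge\ln3$, and suppose that*

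$$n\le\frac{\epsilon}{2D}\sqrt{\frac p\Lambda}-5. \tag{2}$$

*Then there are networks $w^*,\theta^*$, each with at most $p$ parameters, all in $[-R,R]$, such that*

$$\inf_{\theta\in\Theta}\varphi(w^*,\theta)+\epsilon+\frac{c\tilde L}{R}\ \ge\ \sup_{w\in\Omega}\varphi(w,\theta^*).$$

This contains Theorem 1 of [G], with the explicit constants fixed in its proof (Appendix C.5 there).

**Capacity.** The largest integer allowed by (2) exceeds $\frac{\epsilon}{2D}\sqrt{p/\Lambda}-6$, the bound on $p_\epsilon$ in [G]. The factor $R$ inside the logarithm is missing from the appendix statement of [G], but is present in its main text and its proof.

**Opponents.** The sets $\Omega$ and $\Theta$ are arbitrary. One may therefore impose the restrictions of [G]: parameters bounded by $R_\epsilon=Rp_\epsilon/p$, and generators that take values in $[0,1]^d$ and are constant outside $[0,1]$. Our proof needs none of them.

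**The constant $D$.** The statement in [G] describes the payoff as bounded by $D$, and the proof uses $D$ to bound *differences* of payoffs, as we do. If only $|\varphi|\le D$ is known, then $D$ must be replaced by $2D$ in both proofs. This changes only the absolute constant in $p_\epsilon$.

**Architecture.** Both theorems bound the number and size of the parameters and leave the depth free. Our large generator has at most four more layers than the small ones.

The remaining cases of [G] are trivial and are treated in §A.4.

## 6 APPLICATION: LATENT VARIABLES OF ANY DIMENSION

Latent dimension $d_{in}>1$ is left open in [G], which suggests that deeper networks might help. Our switch handles the extra coordinates in the same way as the first one.

**Corollary 1.** *Let the generators have a latent variable uniform on $[0,1]^{d_{in}}$, with $d_{in}\le n$. Then Theorem 1 holds with networks $w^*,\theta^*$ of at most $5p$ parameters.*

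The condition $d_{in}\le n$ is automatic for fully connected networks.

## 7 DISCUSSION

The theorem follows from two elementary facts. A product of two exponential sums can be made to grow slowly, and a ReLU network without biases is positively homogeneous. The convexity of the payoff enters once, through Jensen's inequality, so bilinearity is unnecessary.

Like the result of [G], this is an existence theorem. The grid has exponential size, and the proof says nothing about whether gradient training finds these networks.

## A Proofs of the Results of Sections 5 and 6

### A.1 Proof of Proposition 1

After shifting and scaling, we may assume $|\varphi|\le1$ and $D=2$. Let $\eta=\sqrt{2\ln N/K}$. Given the first $k$ pairs, set

$$U_k=\sum_{w\in A}e^{\eta\sum_{j\le k}\varphi(w,\theta_j)},\qquad V_k=\sum_{\theta\in B}e^{-\eta\sum_{j\le k}\varphi(w_j,\theta)} .$$

Draw $w_{k+1}$ and $\theta_{k+1}$ independently, with probabilities proportional to the summands of $U_k$ and $V_k$ respectively. With $X=\eta\,\varphi(w_{k+1},\theta_{k+1})$, we have

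$$U_{k+1}/U_k=\mathbb E[e^{X}\mid\theta_{k+1}],\qquad V_{k+1}/V_k=\mathbb E[e^{-X}\mid w_{k+1}].$$

These two ratios are independent. By AM-GM,

$$\mathbb E\,\frac{U_{k+1}V_{k+1}}{U_kV_k}=\mathbb Ee^{X}\;\mathbb Ee^{-X}\le(\mathbb E\cosh X)^2\le e^{\eta^2}.$$

Fix an outcome for which the ratio is at most $e^{\eta^2}$, and continue. After $K$ steps, $U_KV_K\le N^2e^{K\eta^2}=N^4$. Keeping one summand from each of $U_K$ and $V_K$ and taking logarithms gives

$$\frac1K\sum_{k=1}^K\big[\varphi(w,\theta_k)-\varphi(w_k,\theta)\big]\le\frac{4\ln N}{\eta K}=2\sqrt{\frac{2\ln N}K}.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

For functions, run the networks side by side on the same input, divide the output weights by $K$, and average the output biases. This uses at most $Kn$ parameters.

Now let $g_0,\dots,g_{K-1}$ be generators and let $\sigma$ be the ReLU. If $R<1$, take $g_0$, since $d_{TV}\le1$. Otherwise put $\delta=1/R\le1$.

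**The switch.** Let $\hat g_k(x,s)$ be the network (1) for $g_k$ with each bias $b_i$ replaced by $s\,b_i$. Since $\sigma$ is positively homogeneous,

$$\hat g_k(st,s)=s\,g_k(t)\qquad\text{for } s\ge0. \tag{3}$$

Define

$$v(t)=R\sigma(-t)+R\sigma(t-1+\delta),\qquad x(t)=\sigma(t-v(t)),\qquad s(t)=\sigma(1-v(t)).$$

On $[0,1-\delta]$ we have $v=0$, so $(x,s)=(t,1)$. Outside $(-\delta,1)$ we have $v\ge\max(1,t)$, so $(x,s)=(0,0)$. Moreover, $0\le x\le s$ everywhere. The large generator is

$$G(z)=\sum_{k=0}^{K-1}\hat g_k\big(x(Kz-k),\,s(Kz-k)\big).$$

**Its law.** Write $Kz=j+t$ with $j$ an integer and $t\in[0,1)$. For uniform $z$, the variables $j$ and $t$ are independent and uniform, so the law of $g_j(t)$ is the desired mixture. If $t\le1-\delta$, only the term $k=j$ survives and $G(z)=g_j(t)$. The two laws are therefore within $\delta$ in total variation.

**Its range.** For any $z\in[0,1]$, only the terms $k=j$ and $k=j+1$ can be nonzero. By (3), they are $s(t)$ and $s(t-1)$ times points of $\mathcal X$, where we use the point $0$ for an absent term. Since $s(t)+s(t-1)=1$, we get $G(z)\in\mathcal X$.

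**Its size.** For $z\in[0,1]$, the following layers compute $G$. Here $t_k=Kz-k$.

| Layer | Units | Parameters |
|---|---|---|
| 1 | $K$ copies of $z$ and $K$ copies of $1$ | $2K$ |
| 2 | their sums $Kz$ and $K$ | $2K$ |
| 3 | $\sigma(t_k)$, $\sigma(-t_k)$, $\sigma(t_k-1+\delta)$ for each $k$ | $6K$ |
| 4 | $x(t_k)$, $s(t_k)$ for each $k$ | $5K$ |
| the rest | the $\hat g_k$ side by side, with outputs added | $\le K(n+\ell-1)$ |

In layer 3, each argument is a linear combination of $Kz$ and $K$ with coefficients in $[-1,1]$. In layer 4, $s$ needs three parameters, and $x(t)=\sigma\big(\sigma(t)-R\sigma(t-1+\delta)\big)$ needs two. In $\hat g_k$, the old biases become weights, and $\ell-1$ weights equal to $1$ carry $s\ge0$ through the hidden layers. All parameters lie in $[-R,R]$, and there are at most $K(n+\ell+14)\le Km$ of them. $\blacksquare$

### A.3 Proof of Theorem 1

Let $m=\frac32n+14$, $K=\lceil p/(m+2)\rceil$ and $M=\lfloor e^\Lambda\rfloor$. Since $e^\Lambda\ge3$, we have $M\ge\frac34e^\Lambda$. By (2),

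$$(n+5)^2\le\frac{\epsilon^2p}{4D^2\Lambda}\le\frac p4. \tag{4}$$

Hence $m(m+2)\le8(n+5)^2\le2p$, and so $Km\le\frac{pm}{m+2}+m\le p$.

**The lists.** Cut $[-R,R]^n$ into $M^n$ cubes of diameter $2R\sqrt n/M$. Form $A$ by choosing one point of $\Omega$ in each cube that meets $\Omega$, and form $B$ from $\Theta$ in the same way. Apply Proposition 1 with $N=M^n$. By the Lipschitz condition, every $(w,\theta)\in\Omega\times\Theta$ satisfies

$$\begin{aligned}
\frac1K\sum_{k=1}^K\big[\varphi(w,\theta_k)-\varphi(w_k,\theta)\big]
&\le D\sqrt{\frac{2n\Lambda}K}+\frac{4LR\sqrt n}{M}\\
&\le\frac{\epsilon}{n+5}\left(\sqrt{n\left(\tfrac34n+8\right)}+\tfrac23\sqrt n\right)\ \le\ \epsilon .
\end{aligned}$$

The second inequality uses (4), $K\ge p/(m+2)$ and $M\ge3LR\sqrt p/\epsilon$. The third is AM-GM: the two terms in parentheses are at most $\frac78n+4$ and $\frac18n+1$.

**The networks.** Let $\bar f=\frac1K\sum_kf_{w_k}$ and $\bar q=\frac1K\sum_kq_{\theta_k}$. Since $\tilde\varphi$ is concave-convex, the last display gives

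$$\tilde\varphi(f_w,\bar q)-\tilde\varphi(\bar f,q_\theta)\le\epsilon\qquad\text{for all }(w,\theta)\in\Omega\times\Theta .$$

Proposition 2 turns the two lists into networks $w^*,\theta^*$ with at most $Km\le p$ parameters in $[-R,R]$. Replacing $\bar f$ and $\bar q$ by the models of these networks costs nothing for a function player and at most $\tilde L/R$ for a distribution player. Thus $\operatorname{gap}(w^*,\theta^*)\le\epsilon+c\tilde L/R$. $\blacksquare$

### A.4 The Trivial Cases

In the setting of [G], the zero networks are admissible, $n\le p$ and $\Lambda>0$. The zero networks have gap at most $D$, and also at most

$$2LR\sqrt n=\tfrac12\,\epsilon\,e^\Lambda\sqrt{n/p}.$$

This settles the cases $\epsilon>D$ and $e^\Lambda\le2$. If $\epsilon\le D$ and $2<e^\Lambda<3$, then (2) gives $n/p\le1/(4\ln2)$, so the gap is at most $3\epsilon/(4\sqrt{\ln2})<\epsilon$.

Finally, [G] states the variant with two function players without the additive $-6$. For a bilinear $\tilde\varphi$, the two zero functions form an exact equilibrium, so this variant holds for every $n$.

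### A.5 Proof of Corollary 1

Only Proposition 2 uses the latent dimension, and we may again assume $R\ge1$. Write the latent variable as $(z,u)$ with $u\in[0,1]^{d_{in}-1}$. Give $\hat g_k$ the additional inputs $\sigma(u_i-v(t_k))$. They lie in $[0,s(t_k)]$, and they equal $u_i$ when $t_k\in[0,1-\delta]$. The arguments for the law and range of $G$ therefore apply with $g_j(t,u)$ in place of $g_j(t)$.

Carrying $u$ through the first three layers takes $3(d_{in}-1)$ weights, and the new inputs take $3(d_{in}-1)K$ more. The total number of parameters is at most $K(m+6n)\le5Km\le5p$. $\blacksquare$
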